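# RowNorm after Water-Filling: The Exact Hilbert Step for Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring an update of the language-model head by Hilbert distance leads to steepest descent under a bound on the diameter of the update rows. This problem couples all token pairs. RowNorm is known to recover at least $1/\sqrt2$ of its optimal value, but that guarantee does not describe the exact step.

We solve the problem asymptotically for Gaussian gradients with the covariance of cross entropy noise. The error vanishes as the Rényi entropy of the tokens grows, uniformly in the dimension and the hidden-state covariance. The solution is RowNorm in an ellipsoid. Each row passes through a water-filling filter that damps the leading principal directions by a factor of at most two, and rarer tokens are filtered more strongly. For uniform tokens and effective rank at least of order $\log V$, every centered exact step converges to this formula.

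We also find three sharp constants. Under Zipf frequencies, the best rule that treats each row separately recovers a fraction $0.950\ldots$ of the optimum. Per-token learning rates recover $2\sqrt2/3$ for Gaussian gradients and $2\sqrt2-2$ for arbitrary gradients.

## 1 Introduction

An update $S\in\mathbb R^{V\times d}$ of a language-model head (LM head) has one row $s_i$ for each of $V$ tokens. Somasundaram et al. (2026a,b) show that its worst-case effect on the output distribution, in Hilbert's projective distance, is proportional to $D(S)=\max_{i,j}\|s_i-s_j\|$. For a gradient $G$ whose rows $g_i$ sum to zero, steepest descent therefore asks for
$$
\mathcal T(G)=\max_{D(S)\le1}\langle G,S\rangle .
$$
We call $S$ *feasible* if $D(S)\le1$, and we call a maximizer an *exact step*. The descent update with diameter bound $\eta$ is $-\eta S$. Subtracting the mean row changes neither the diameter nor the objective.

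Because there are $\binom V2$ constraints, those authors turn to RowNorm, $s_i=g_i/(2\|g_i\|)$. They prove that it attains at least $\mathcal T(G)/\sqrt2$ and that regular simplices make the constant sharp. On a simplex, however, RowNorm has the right direction and is merely too short. The example does not tell us whether Hilbert geometry prescribes anything beyond a larger learning rate. We therefore ask:

> *What does the exact step do to a typical gradient that RowNorm does not?*

For Gaussian gradients, it applies a partial whitening. We construct explicit matrices $\frac14I\preceq M_i\preceq\frac12I$ for which
$$
\hat s_i=\frac{M_ig_i}{\sqrt{g_i^\top M_ig_i}}
$$
is asymptotically optimal, after a shortening of negligible cost. Each row is opposed by other rows that point partly against it. Among $V$ independent rows, such an opposing row can share only about $\log V$ nats of information with it. The matrix $M_i$ records how this budget is divided among the principal directions.

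The formula also determines how much simpler steps lose. The table gives the worst-case fraction of $\mathcal T(G)$ that each one retains. The Gaussian column is for uniform tokens as $V\to\infty$. Every entry is sharp.

| Step | Arbitrary gradient | Gaussian gradient |
|---|---|---|
| RowNorm | $0.707$ (known) | $0.707$ |
| Best per-token learning rates | $2\sqrt2-2\approx0.828$ | $2\sqrt2/3\approx0.943$ |
| Best rule applied to each row separately | | $0.950$ |
| Shortened $\hat S$ | | $1$ |

Appendix A discusses earlier work, and Appendices B–F contain the proofs.

## 2 Gaussian gradients and water-filling

**The gradient model.** Let $q$ be a positive probability vector on the tokens, and let $\Sigma\succ0$ have trace one. We take $G$ to be a mean-zero Gaussian matrix with
$$
\mathbb E\,g_ig_j^\top=(q_i\mathbf 1_{i=j}-q_iq_j)\,\Sigma. \tag{1}
$$
Its rows sum to zero. This is the central limit of the cross entropy gradients $(q-e_c)h^\top$ when the target $c\sim q$ is independent of the hidden state and $\mathbb Ehh^\top=\Sigma$. Set
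$$
W=\sum_i\sqrt{q_i},\qquad p_i=\frac{\sqrt{q_i}}W,\qquad R_i=\Big\lceil\log\frac1{p_i}\Big\rceil,\qquad \ell=\log W,\qquad \delta=3\sqrt{\frac{\log\ell}{\ell}}. \tag{2}
$$
We call $R_i$ the *rate* of token $i$. It satisfies $R_i\ge\ell$. The quantity $2\ell$ is the Rényi entropy of $q$ of order $1/2$, and it equals $\log V$ for uniform tokens.

Throughout, $\ell$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants, which do not depend on $V,d,q$ or $\Sigma$. We write $\|x\|_M^2=x^\top Mx$.

**Independent rows.** Let $\gamma=N(0,\Sigma)$, and draw $z\sim\gamma$ independently of $G$. By (1), the vectors $x_i=g_i/\sqrt{q_i}+\sqrt{q_i}\,z$ are independent with law $\gamma$. Moreover,
$$
\mathbb E\sum_i\|g_i/W-p_ix_i\|\le 1/W\le\delta. \tag{3}
$$

**The filter.** We work in a basis where $\Sigma$ is diagonal. For a diagonal matrix $\rho$ with entries in $[0,1)$, define
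$$
\mathcal I(\rho)=-\tfrac12\log\det(I-\rho^2),\qquad M(\rho)=\tfrac12(I+\rho)^{-1},\qquad m(\rho)=\mathbb E_{x\sim\gamma}\|x\|_{M(\rho)}.
$$
Here $\mathcal I(\rho)$ is the mutual information of two jointly Gaussian vectors with coordinatewise correlations $-\rho$. For $R>0$, define $\rho_R$ and a scalar $\theta_R>0$ by
$$
\boxed{\ \Sigma=\theta_R\,\rho_R(I+\rho_R)(I-\rho_R)^{-1},\qquad \mathcal I(\rho_R)=R.\ } \tag{4}
$$
As $\theta_R$ decreases from $\infty$ to $0$, each entry of $\rho_R$ increases continuously from $0$ to $1$. Hence the solution exists, is unique, and increases with $R$. Equation (4) is the Lagrange condition for minimizing $\operatorname{tr}(M(\rho)\Sigma)$ subject to $\mathcal I(\rho)\le R$. Write $M_R=M(\rho_R)$.

## 3 The exact step

**The optimal value.** Define the filtered step by
$$
\hat s_i=M_{R_i}g_i\big/\|g_i\|_{M_{R_i}}. \tag{5}
$$
Our main result is that, in the model (1),
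$$
\boxed{\ \mathbb E\,\Big|\mathcal T(G)-\sum_i\|g_i\|_{M_{R_i}}\Big|\le C\delta W.\ } \tag{6}
$$
The sum equals $\langle G,\hat S\rangle$. Moreover, there are random factors $\lambda_i\in[0,1]$ such that the rows $s_i^\circ=\lambda_i\hat s_i$ satisfy
$$
\boxed{\ D(S^\circ)\le1,\qquad \mathbb E\sum_i(1-\lambda_i)\|g_i\|\le C\delta W.\ } \tag{7}
$$
Since $\mathcal T(G)$ concentrates at order $W$, it follows that $\langle G,S^\circ\rangle/\mathcal T(G)\to1$ in probability as $\ell\to\infty$. Appendix B proves (7), and Appendix C completes the proof of (6).

**What does the filter do?** It multiplies principal direction $l$ by a factor proportional to $1/(1+\rho_{R,l})$. Directions with larger variance are damped more, as in Muon, but never by more than a factor of two. Since $\operatorname{tr}\rho_R^2\le2R$, at most $2R/\varepsilon^2$ directions have $\rho_{R,l}\ge\varepsilon$. Rarer tokens have larger rates, so more of their directions are damped.

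For uniform $q$ and $\Sigma=I/d$, the filter is a scalar. Equation (6) then gives RowNorm's ratio in every dimension:
$$
\frac{\frac12\sum_i\|g_i\|}{\mathcal T(G)}=\sqrt{\frac{1+\sqrt{1-V^{-2/d}}}2}+o_{\mathbb P}(1). \tag{8}
$$
RowNorm is asymptotically exact when $d\ll\log V$. When $d\gg\log V$, its worst-case ratio is also its typical ratio.

**Is the filter forced?** Let $S$ be any measurable feasible step with zero mean row such that $\mathbb E[\mathcal T(G)-\langle G,S\rangle]\le\tau W$, where $\delta\le\tau\le1$. Exact steps qualify with $\tau=\delta$. For any odd functions $\psi_R:\mathbb R^d\to\mathbb R^d$ with $\mathbb E_\gamma\|\psi_R\|^2\le1$,
$$
\boxed{\ \mathbb E\,\Big|\sum_ip_i\langle\psi_{R_i}(x_i),\,s_i-\hat s_i\rangle\Big|\le C\tau^{1/4}.\ } \tag{9}
$$
If in addition $q$ is uniform, $\|\Sigma\|_{\rm op}=O(1/\log V)$, and $\tau\to0$, then the rows themselves converge:
$$
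\boxed{\ \mathbb E\,\frac1V\sum_i\|s_i-\hat s_i\|^2\longrightarrow0.\ } \tag{10}
$$
Appendix D proves both statements.

Some assumption on $\Sigma$ is necessary in (10). For $\Sigma=I_2/2$, let $s_i$ be the support point, in direction $g_i$, of a Reuleaux triangle of width one. This step is feasible. Since $G$ and $-G$ have the same law, it has the same expected objective as RowNorm. Both steps are therefore asymptotically optimal, although their rows differ.

## 4 Approximating the exact step

### 4.1 Rules that inspect no token pairs

Our construction of the factors in (7) inspects pairs of rows. Doubling the rate removes this need. A *row-wise rule* sets $s_i=\phi(x_i)$ for one measurable map $\phi$ into the unit ball. The map may depend on $V$, $q$ and $\Sigma$. Consider
$$
\phi^*(x)=\frac{M_{2\log V}\,x}{\|x\|_{M_{2\log V}}+\delta}.
$$
Given the matrix, this rule costs $O(Vd^2)$. It is feasible with probability at least $1-\ell^{-9}$, and it is asymptotically the best row-wise rule for every covariance. Precisely, if $S_\phi$ is feasible with probability at least $1/2$, then
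$$
\boxed{\ \frac{\mathbb E\langle G,S_\phi\rangle}W-C\delta\ \le\ m(\rho_{2\log V})\ \le\ \frac{\mathbb E\langle G,S_{\phi^*}\rangle}W+C\delta.\ } \tag{11}
$$

**How much does a row-wise rule lose?** For Zipf frequencies $q_i\propto i^{-a}$ with fixed $0\le a<2$,
$$
\boxed{\ \lim_{V\to\infty}\ \inf_{d,\Sigma}\frac{\mathbb E\langle G,S_{\phi^*}\rangle}{\mathbb E\,\mathcal T(G)}=\kappa:=\min_{0\le t\le1}\sqrt{\frac{1+t}{1+t\sqrt{2-t^2}}}=0.950\ldots\ } \tag{12}
$$
Appendix E proves these claims.

### 4.2 Per-token learning rates

We can instead keep RowNorm's directions and choose all row lengths with full knowledge of $G$. Let $\mathcal T_{\rm row}(G)$ be the largest objective of a feasible step in which each $s_i$ is a nonnegative multiple of $g_i$. Over all nonzero matrices whose rows sum to zero, of all sizes,
$$
\boxed{\ \inf_G\frac{\mathcal T_{\rm row}(G)}{\mathcal T(G)}=2\sqrt2-2.\ } \tag{13}
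$$
In the Gaussian model,
$$
\boxed{\ \mathbb E\,\mathcal T_{\rm row}(G)\ge\Big(\frac{2\sqrt2}3-C\delta\Big)\mathbb E\,\mathcal T(G),\ } \tag{14}
$$
and $2\sqrt2/3$ cannot be increased, even for uniform tokens. No choice of learning rates can therefore replace the filter in general. Appendix F proves both results.

## 5 Conclusion

For Gaussian gradients, the $\binom V2$ constraints of Hilbert steepest descent reduce asymptotically to one water-filling equation for each rate. The resulting step normalizes rows after a bounded whitening. Under Zipf frequencies, a version that inspects no pairs retains at least 95% of the optimal decrease in the limit.

The error $\delta$ decays slowly, so our bounds do not certify these percentages at present vocabulary sizes. Apart from (13), the results assume the model (1) with known $q$ and $\Sigma$. They concern first-order decrease, and we have not tested the filter in training.

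## Appendix A. Related work

**The diameter problem.** Somasundaram et al. (2026a,b) introduce the problem for the LM head and prove the sharp RowNorm guarantee. They also give its vector-flow dual, following Ciosmak (2021) and others. That dual leaves the value as an optimization over all token pairs. We use their pairing of flows with steps, and we construct a flow and a step whose values agree asymptotically.

**Row normalization and whitening.** Pethick et al. (2025) obtain RowNorm from a norm constraint, and Lau and Su (2026) obtain it from the symmetries of softmax. Muon whitens the gradient completely (Jordan et al., 2024). Kim et al. (2026) compare these methods on Gaussian classification data. Their results concern the accuracy of the limiting classifier, whereas ours concern the diameter-constrained step.

**Random angles.** Cai et al. (2013) show that the extreme cosine among $V$ uniform unit vectors tends to $\sqrt{1-e^{-4\beta}}$ when $(\log V)/d\to\beta$. This is the isotropic value of $\rho_{2\log V}$, and it determines how far isotropic RowNorm can be rescaled. It does not bound the objective of other steps.

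**Information-constrained couplings.** Gaussian couplings with limited mutual information appear in entropic and information-constrained transport (Janati et al., 2020; Bai et al., 2023). The truncation and second moment argument in Appendix C is the soft covering method of Wyner (1975) and Han and Verdú (1993), in a form close to that of Chatterjee and Diaconis (2018). We apply it to the divergence of a vector flow.

## Appendix B. Feasibility of the filtered step

This appendix proves (7) in a form that also serves Appendix F. Consider any diagonal matrices $F_R,\rho_R$ such that $\rho_R$ increases with $R$ and, for some scalars $\theta_R>0$,
$$
\tfrac12I\preceq F_R\preceq I,\qquad F_R^2\Sigma=\theta_R\rho_R(I-\rho_R^2)^{-1},\qquad\mathcal I(\rho_R)=R. \tag{15}
$$
Define
$$
n_R(x)=\sqrt2\,\|F_Rx\|_{I+\rho_R},\qquad \nu_R(x)=\frac{F_Rx}{n_R(x)},\qquad \nu_R^\delta(x)=\frac{F_Rx}{n_R(x)+2\delta}.
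$$
Both maps take values in the ball of radius $1/\sqrt2$. The solution of (4) satisfies (15) with $F_R=(I+\rho_R)^{-1}$. In that case, $\nu_{R_i}(g_i)=\hat s_i$ and $\nu^\delta_{2\log V}=\phi^*$.

**A Gaussian tail bound.** Fix $R\ge\ell$, drop the subscript, and let $b=Fx$ with $x\sim\gamma$. For every fixed vector $s$,
$$
\mathbb P\big(|\langle s,b\rangle|>\|s\|_\rho(\|b\|_\rho+\delta)\big)\le e^{-R}\ell^{-9}. \tag{16}
$$
To prove this, assume $s\ne0$. By (15), the density of $b$ with respect to $N(0,\theta\rho)$ is $\exp(-R+\|b\|_\rho^2/(2\theta))$. Under that reference law, $Z=\langle s,b\rangle/(\sqrt\theta\|s\|_\rho)$ is standard normal.

Put $t=\delta/\sqrt\theta$. The event in (16) implies $\|b\|_\rho/\sqrt\theta<|Z|-t$, so its probability is at most
$$
e^{-R}\sqrt{2/\pi}\int_t^\infty e^{(u-t)^2/2-u^2/2}\,du=e^{-R}\sqrt{2/\pi}\;\frac{e^{-t^2/2}}t.
$$
Finally,
$$
2R\le\sum_l\frac{\rho_l}{1-\rho_l^2}=\frac{\operatorname{tr}(F^2\Sigma)}\theta\le\frac1\theta.
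$$
Thus $t^2/2\ge R\delta^2\ge9\log\ell$, which gives (16).

**One pair of rows.** Let $\ell\le R\le R'$, and let $x,x'\sim\gamma$ be independent. Set
$$
s=\nu_R^\delta(x),\qquad \beta=\frac{\|F_Rx\|_{\rho_R}+\delta}{n_R(x)+2\delta},
$$
and define $s',\beta'$ in the same way from $x',R'$. The triangle inequality in $\mathbb R^2$ gives
$$
\sqrt{\|F_Rx\|^2+(\|F_Rx\|_{\rho_R}+\delta)^2}\le n_R(x)/\sqrt2+\delta.
$$
Hence $\|s\|^2+\beta^2\le\frac12$, and likewise $\|s'\|^2+\beta'^2\le\frac12$.

Apply (16) to the vector $s'$. Outside the exceptional event,
$$
|\langle s',s\rangle|\le\|s'\|_{\rho_R}\beta\le\|s'\|_{\rho_{R'}}\beta\le\beta'\beta,
$$
so $\|s-s'\|^2\le\|s\|^2+\|s'\|^2+2\beta\beta'\le1$. Therefore
$$
\mathbb P\big(\|\nu_R^\delta(x)-\nu_{R'}^\delta(x')\|>1\mid x'\big)\le e^{-R}\ell^{-9}. \tag{17}
$$

**All pairs of rows.** Call token $i$ *bad* if $\|\nu^\delta_{R_i}(x_i)-\nu^\delta_{R_j}(x_j)\|>1$ for some $j$ with $R_j\le R_i$. Since $\sum_je^{-R_j}\le1$, equation (17) gives $\mathbb P(i\text{ is bad}\mid x_i)\le\ell^{-9}$.

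Put $v_i=0$ for bad tokens and $v_i=\nu^\delta_{R_i}(x_i)$ for the others. These points have diameter at most one. Because $1/\sqrt2+1/4<1$, the same is true after adjoining the ball of radius $1/4$ about the origin and taking the convex hull.

Let $\omega_i=\|\nu_{R_i}(g_i)-v_i\|$ and $\lambda_i=1/(1+4\omega_i)$. Then
$$
\lambda_i\nu_{R_i}(g_i)=\lambda_iv_i+(1-\lambda_i)\frac{\nu_{R_i}(g_i)-v_i}{4\omega_i},
$$
where the last term is omitted if $\omega_i=0$. This point lies in the convex hull, so the shortened step is feasible.

**The cost of shortening.** The norm $n_R$ lies between $\|\cdot\|/\sqrt2$ and $2\|\cdot\|$. Consequently,
$$
\|x\|\,\|\nu_R(x)-\nu_R(y)\|\le C\|x-y\|,\qquad \|x\|\,\|\nu_R(x)-\nu_R^\delta(x)\|\le C\delta.
$$
Since $\nu_R(g_i)=\nu_R(x_i-\sqrt{q_i}z)$, we obtain
$$
\|x_i\|\omega_i\le C\big(\sqrt{q_i}\|z\|+\delta+\|x_i\|\mathbf 1_{i\text{ bad}}\big).
$$
Using $1-\lambda_i\le4\omega_i$ and $\sum_ip_i\sqrt{q_i}=1/W$ gives
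$$
\mathbb E\sum_ip_i(1-\lambda_i)\|x_i\|\le C\delta. \tag{18}
$$
Together with (3), this proves (7), and also its analogue for every family satisfying (15).

## Appendix C. A matching vector flow

This appendix bounds $\mathcal T(G)$ from above by routing the gradient between tokens of equal rate. For each rate $R$, choose any diagonal $\rho'_R$ with entries in $[0,1)$ and $\mathcal I(\rho'_R)\le R$. Here $R\ge\ell$, and we omit the subscript when $R$ is fixed.

**An opposing row.** Put $r=(1-\delta)\rho'$. Let $\pi$ be the Gaussian law of $(x,x')$ with marginals $\gamma$ and cross covariance $-r\Sigma$. Let $k$ be its density with respect to $\gamma\otimes\gamma$. This density is symmetric. Define
$$
Q\varphi(x)=\mathbb E_\pi[\varphi(x')\mid x],\qquad K=e^{(1-\delta)R},\qquad\bar k=k\mathbf 1_{k\le K}.
$$
Passing to the coordinates $x\pm x'$ shows that, under $\pi$,
$$
\log k=\mathcal I(r)+\tfrac12\sum_lr_l(\xi_l^2-\xi_l'^2),
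$$
where the $\xi_l,\xi_l'$ are independent standard normals. By convexity, $\mathcal I(t\rho)\le t^2\mathcal I(\rho)$ for $0\le t\le1$. Hence
$$
\log\mathbb E_\pi k^t=t\,\mathcal I(r)+\mathcal I(tr)\le t(1+t)(1-\delta)^2R.
$$
Markov's inequality with $t=\delta/2$, together with $\delta\le1/2$, yields
$$
\pi(k>K)\le e^{-R\delta^2/8}\le1/\ell. \tag{19}
$$

Let $f(x)=(I+r)^{-1}x$. Then $Qf=-rf$, and $\frac12(f(x)-f(x'))$ has law $N(0,M(r)\Sigma)$ under $\pi$. Since $M(r)\preceq M(\rho')/(1-\delta)$,
$$
f(x)-Qf(x)=x,\qquad \tfrac12\mathbb E_\pi\|f(x)-f(x')\|=m(r)\le m(\rho')+\delta. \tag{20}
$$

**Approximate balance.** Let $P_R=\sum_{i:R_i=R}p_i$. For distinct tokens of the same rate $R$, set
$$
c_{ij}=p_ip_j\,\bar k(x_i,x_j)/P_R.
$$
Set all other $c_{ij}$ to zero. Given vector-valued functions $\varphi_R$ with $\mathbb E_\gamma\|\varphi_R\|^2\le1$, write $\varphi_i=\varphi_{R_i}(x_i)$. The flow $c_{ij}(\varphi_i-\varphi_j)$ has residuals
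$$
E_i=p_i(\varphi-Q\varphi)(x_i)-\sum_jc_{ij}(\varphi_i-\varphi_j).
$$
We claim that
$$
\mathbb E\sum_i\|E_i\|\le C\delta. \tag{21}
$$

Fix one rate. Put $h(x,x')=\bar k(x,x')(\varphi(x)-\varphi(x'))$ and $\bar h(x)=\int h(x,x')\,d\gamma(x')$. With $j$ ranging over tokens of this rate,
$$
\frac{E_i}{p_i}=(\varphi-Q\varphi-\bar h)(x_i)+\frac{p_i}{P}\bar h(x_i)+\sum_{j\ne i}\frac{p_j}P\big(\bar h(x_i)-h(x_i,x_j)\big).
$$
By (19) and Cauchy–Schwarz, the first term has expected norm at most $2/\sqrt\ell$.

The remaining terms are mutually orthogonal in $L^2$, and $\mathbb E_{\gamma\otimes\gamma}\|h\|^2\le4K$. Since $p_j\le e^{1-R}$, their sum has second moment at most
$$
4K\sum_jp_j^2/P^2\le4e^{1-\delta R}/P.
$$
Summing over tokens and applying Cauchy–Schwarz over the rates gives
$$
\mathbb E\sum_i\|E_i\|\le\frac2{\sqrt\ell}+2\sum_R\sqrt{P_Re^{1-\delta R}}\le\frac2{\sqrt\ell}+2\Big(\sum_{R\ge\ell}e^{1-\delta R}\Big)^{1/2}\le C\delta.
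$$

**Pairing the flow with a step.** By symmetry of $c_{ij}$, every $S$ satisfies
$$
\sum_ip_i\langle(\varphi-Q\varphi)(x_i),s_i\rangle=\sum_{i<j}c_{ij}\langle\varphi_i-\varphi_j,s_i-s_j\rangle+\sum_i\langle E_i,s_i\rangle. \tag{22}
$$
Take $\varphi=f$ and write $a_{ij}=\|f_i-f_j\|$. A feasible step with zero mean row has $\|s_i\|\le1$. Equations (3) and (20)–(22) therefore give
$$
\frac{\mathbb E\,\mathcal T(G)}W\le\mathbb E\sum_{i<j}c_{ij}a_{ij}+C\delta,
\qquad
\mathbb E\sum_{i<j}c_{ij}a_{ij}\le\sum_ip_i\,m(\rho'_{R_i})+\delta. \tag{23}
$$

**Proof of (6).** Choose $\rho'_R=\rho_R$ from (4), and let $\Phi=\langle G,\hat S\rangle$. By (3) and (23), $\mathbb E(\mathcal T-\Phi)\le C\delta W$. By (7), $\mathbb E(\Phi-\mathcal T)_+\le C\delta W$. The identity $|u|=u+2(-u)_+$ completes the proof.

To justify the concentration claim in Section 3, note that $\sum_ip_i\|x_i\|_{M_{R_i}}$ has variance at most $\sum_ip_i^2=W^{-2}$. Its mean lies between $1/(2\sqrt3)$ and $1$, because $\mathbb E\|x\|^2=1$ and $\mathbb E\|x\|^4\le3$ imply $\mathbb E\|x\|\ge1/\sqrt3$.

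## Appendix D. Convergence of optimal steps

This appendix proves (9) and (10). Let $\Delta=S-S^\circ$, so that $\|\Delta_i\|\le2$.

**Small Gaussian vectors.** Suppose that a mean-zero Gaussian vector $y$ has covariance eigenvalues $\mu_l$ with $\sum_l\mu_l\ge1$. Then
$$
\mathbb P(\|y\|\le t)\le\sqrt e\;\mathbb Ee^{-\|y\|^2/(2t^2)}=\sqrt e\prod_l(1+\mu_l/t^2)^{-1/2}\le\sqrt e\,t. \tag{24}
$$
Splitting at $\|x_i\|=\sqrt\delta$ and using (18) gives
$$
\mathbb E\sum_ip_i\|\hat s_i-s_i^\circ\|^2\le C\sqrt\delta.
$$
It therefore suffices to prove both claims with $S^\circ$ in place of $\hat S$.

**Nearly tight edges.** Let $u_{ij}=(f_i-f_j)/a_{ij}$ and $\zeta=\sum_ip_i\big(m(\rho'_{R_i})-m(\rho_{R_i})\big)_+$. Equations (3), (6), and (21)–(23) imply
$$
\mathbb E\sum_{i<j}c_{ij}a_{ij}\big(1-\langle u_{ij},s_i-s_j\rangle\big)\le C\tau+\zeta.
$$
By (7), the same holds for $S^\circ$. If $\|v\|\le\|u\|=1$, then $\|u-v\|^2\le2(1-\langle u,v\rangle)$. Applying this to both steps gives
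$$
\mathbb E\sum_{i<j}c_{ij}a_{ij}\|\Delta_i-\Delta_j\|^2\le C(\tau+\zeta). \tag{25}
$$
Write $\mathcal E=\sum_{i<j}c_{ij}\|\Delta_i-\Delta_j\|^2$.

**Proof of (9).** Take $\rho'_R=\rho_R$, so that $\zeta=0$. Under $\pi$, the covariance of $f(x)-f(x')$ lies between $\Sigma$ and $2\Sigma$. Splitting at $a_{ij}=\sqrt\tau$ and using (24) and (25) gives $\mathbb E\mathcal E\le C\sqrt\tau$.

On the Hermite polynomial with multi-index $(n_l)$, the operator $Q$ has eigenvalue $\prod_l(-r_l)^{n_l}$. This is nonpositive in odd total degree. Thus $\varphi-Q\varphi=\psi$ has a solution with $\mathbb E_\gamma\|\varphi\|^2\le1$. Apply (22) to this $\varphi$ and to $\Delta$. Since $\mathbb E\sum_{i<j}c_{ij}\|\varphi_i-\varphi_j\|^2\le2$, Cauchy–Schwarz and (21) prove (9).

**A flow with a spectral gap.** Now assume the hypotheses of (10), with $\|\Sigma\|_{\rm op}\le B/\log V$. There is a single rate $R=\lceil\log V\rceil$. Fix $0<t<1/4$, and take $\rho'=\min(\rho_R,1-t)$ entrywise.

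At most $2R/\log(1/(2t))$ coordinates are changed. If $\Pi$ projects onto them, then $M(\rho')-M(\rho_R)\preceq t\Pi$. Therefore
$$
\zeta\le t\,\mathbb E\|\Pi x\|\le Ct\sqrt{B/\log(1/(2t))}.
$$
Since $\|\Sigma\|_{\rm op}\to0$, Chebyshev's inequality gives $\pi(\|f(x)-f(x')\|<1/2)\to0$. Equation (25) now yields
$$
\mathbb E\mathcal E\le Ct\sqrt{B/\log(1/(2t))}+o(1). \tag{26}
$$
On mean-zero functions, $Q$ has norm at most $1-t$.

**Transferring the gap to the sample.** We use Lemma 1 of Oliveira (2010). If $Y_1,\dots,Y_n$ are i.i.d. vectors with $\|Y\|^2\le K$ and $\|\mathbb EY\otimes Y\|_{\rm op}\le1$, then
$$
\mathbb P\Big(\big\|\tfrac1n\textstyle\sum_iY_i\otimes Y_i-\mathbb EY\otimes Y\big\|_{\rm op}\ge u\Big)\le(2n)^2e^{-nu^2/(16K+8Ku)}.
$$
The bound does not depend on the dimension, so it extends to separable Hilbert spaces by projection. In our setting, $K\log V/V\to0$.

Split the tokens into two fixed halves $H,J$, with normalized norms $\|\cdot\|_H,\|\cdot\|_J$. Let $\bar Q$ be the operator on $L^2(\gamma)$ with kernel $\bar k$, and define
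$$
Av(x)=\frac1{|J|}\sum_{j\in J}\bar k(x,x_j)v_j,\qquad \chi(x)=\mathbf 1_{A\mathbf 1(x)\le2}.
$$
Apply the concentration bound first to $Y=\bar k(x,\cdot)\in L^2(\gamma)$, sampled on $J$. Then condition on the rows in $J$ and apply it to $Y=\chi(x)(\bar k(x,x_j))_{j\in J}/\sqrt2$, sampled on $H$. In both cases, the hypotheses follow from $\bar k\le K$, $\bar Q1\le1$, and Cauchy–Schwarz. Simultaneously for all $w$ and $v$, we obtain
$$
\|\bar Qw\|_J^2\le\|\bar Qw\|_\gamma^2+o(1)\|w\|_\gamma^2,\qquad
\|\chi Av\|_H^2\le\|\chi Av\|_\gamma^2+o(1)\|v\|_J^2. \tag{27}
$$
Here and below, random errors tend to zero in probability. Summing over coordinates extends (27) to vector-valued functions.

By (19), $\int(1-\bar Q1)\,d\gamma\to0$. Also, $\mathbb E|A\mathbf 1(x)-\bar Q1(x)|^2\le K/|J|$. Hence $A\mathbf 1\to1$ and $(1-\chi)A\mathbf 1\to0$ in $L^1$, both under $\gamma$ and on $H$. The same holds with the halves exchanged.

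Translate $\Delta$ to have mean zero on $J$, and put $w=\chi A\Delta$. Then $w$ is bounded, and
$$
\int w\,d\gamma=\frac1{|J|}\sum_{j\in J}\bar Q1(x_j)\Delta_j+o(1)=o(1).
$$
Boundedness also gives $\|(Q-\bar Q)w\|_\gamma=o(1)$. By the first inequality in (27),
$$
\|w\|_\gamma^2=\langle\bar Qw,\Delta\rangle_J\le(1-t)\|w\|_\gamma\|\Delta\|_J+o(1).
$$
The second inequality in (27) then gives $\|w\|_H\le(1-t)\|\Delta\|_J+o(1)$. Keeping only the edges between the halves and expanding the squares,
$$
C\mathcal E\ge\|\Delta\|_H^2+\|\Delta\|_J^2-2\langle\Delta,w\rangle_H-o(1)\ge t\big(\|\Delta\|_H^2+\|\Delta\|_J^2\big)-o(1).
$$

**Proof of (10).** The empirical variance of the rows of $\Delta$ is bounded. By the last display and (26), its expectation has limit superior at most $C\sqrt{B/\log(1/(2t))}$. Letting $t\to0$ shows that this expectation tends to zero.

It remains to check the mean of the untranslated $\Delta$. The mean row of $S$ is zero. By Appendix B and (24), the average distance between $s_i^\circ$ and $\nu_R(x_i)$ tends to zero. The vectors $\nu_R(x_i)$ are independent, bounded, and symmetric, so their mean tends to zero as well. This proves (10).

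## Appendix E. Proof of the row-wise guarantee

Let $R=2\log V$, which exceeds $\ell$.

**The rule $\phi^*$.** A union bound in (17) shows that $S_{\phi^*}$ is infeasible with probability at most $\binom V2V^{-2}\ell^{-9}$. Moreover, $\langle x,\phi^*(x)\rangle\ge\|x\|_{M_R}-\delta$. With (3), this proves the right inequality of (11).

**Other rules.** Take $\pi,\bar k,f$ from Appendix C with $\rho'=\rho_R$. Equations (19) and (20) do not require $R$ to be an integer. Let $\mathcal B=\{(x,x'):\|\phi(x)-\phi(x')\|>1\}$ and
$$
U=\binom V2^{-1}\sum_{i<j}(\bar k\mathbf 1_{\mathcal B})(x_i,x_j).
$$
Each summand has second moment at most $K$, and its conditional mean given either row is at most one. Therefore
$$
\operatorname{Var}U\le\frac4V+K\Big/\binom V2\le\frac4V+4e^{-\delta R}\le\frac C{\ell^2}.
$$
If $S_\phi$ is feasible, then $U=0$. This has probability at least $1/2$, so $(\mathbb EU)^2\le2\operatorname{Var}U$. By (19), it follows that $\pi(\mathcal B)\le C/\ell$.

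Using (20), the symmetry of $\pi$, and Cauchy–Schwarz on $\mathcal B$,
$$
\mathbb E\langle x,\phi(x)\rangle=\tfrac12\mathbb E_\pi\langle f(x)-f(x'),\phi(x)-\phi(x')\rangle\le m(\rho_R)+\delta+\sqrt{\pi(\mathcal B)}.
$$
With (3), this proves the left inequality of (11).

**Comparison with the exact step.** For Zipf frequencies,
$$
1-a/2\le Vp_i\le(V/i)^{a/2}.
$$
Thus $W^{-2}\le\max_ip_i\to0$, and $R_i\le\log V+O(1)$ for all $i$. Since $t^{-a/2}\log(1/t)$ is integrable on $(0,1)$, we also have $\sum_ip_i(\log V-R_i)_+=O(1)$.

Define $\bar\rho$ entrywise by $\rho_{2\log V}=\bar\rho\sqrt{2-\bar\rho^2}$. Then $I-\rho_{2\log V}^2=(I-\bar\rho^2)^2$, so $\mathcal I(\bar\rho)=\log V$. By the definition of $\kappa$, we have $M_{2\log V}\succeq\kappa^2M(\bar\rho)$.

Apply (23) with $\rho'_{R_i}=\min(1,R_i/\log V)\bar\rho$. Since $m(t\bar\rho)\le m(\bar\rho)+1-t$ for $0\le t\le1$,
$$
\mathbb E\,\mathcal T(G)/W\le m(\bar\rho)+o(1)\le m(\rho_{2\log V})/\kappa+o(1),
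$$
uniformly in $d$ and $\Sigma$. This gives the lower bound in (12).

**Sharpness.** Let $t_0\in(0,1)$ attain the minimum defining $\kappa$. Take $\Sigma=I/d$, with $d$ chosen so that $\sqrt{1-V^{-2/d}}\to t_0$. Then $\rho_{R_i}\preceq(t_0+o(1))I$ for all $i$, while the entries of $\rho_{2\log V}$ tend to $t_0\sqrt{2-t_0^2}$. Equations (6) and (11) bound the ratio in (12) by $\kappa+o(1)$.

For the numerical value, $t=0.52$ gives $\kappa<0.9502$. The function $t\sqrt{2-t^2}$ is concave, and its tangent at $t^2=0.272$ lies below $0.108+1.108t$ on $[0,1]$. Hence $\kappa^2\ge1/1.108>0.95^2$.

## Appendix F. Proof of the learning-rate guarantees

Write $u_i=g_i/\|g_i\|$, with $u_i=0$ if $g_i=0$.

**Arbitrary gradients.** By Jung's theorem (1901), a Euclidean set of diameter one lies in a ball of radius $1/\sqrt2$. We may therefore translate an exact step so that $\|s_i\|\le1/\sqrt2$ for all $i$. Put $v_i=\langle u_i,s_i\rangle_+u_i$. Then $\langle G,(v_i)\rangle\ge\mathcal T(G)$.

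Since $v_i$ is orthogonal to $s_i-v_i$, we have $\|v_i-s_i/2\|=\|s_i\|/2$. Hence
$$
\|v_i-v_j\|\le\frac{\|s_i\|+\|s_i-s_j\|+\|s_j\|}2\le\frac{1+\sqrt2}2.
$$
Rescaling proves $\mathcal T_{\rm row}(G)\ge(2\sqrt2-2)\mathcal T(G)$.

**Sharpness of (13).** Let $t=\sqrt2-1$. Take $2n$ tokens with rows in $\mathbb R^n\oplus\mathbb R^n$:
$$
g_{i,\pm}=\big(t(e_i-\mathbf 1/n),\ \pm e_i\big),\qquad s_{i,\pm}=\tfrac12(e_i,\ \pm e_i).
$$
The gradient rows sum to zero and $D(S)=1$. Thus $\mathcal T(G)\ge n(1+t)-t$.

For a feasible step with rows $\alpha_{i,\pm}g_{i,\pm}$, the second block forces $\alpha_{i,+}+\alpha_{i,-}\le1$. Hence $\mathcal T_{\rm row}(G)\le n(1+t^2)$. The ratio of these bounds tends to $(1+t^2)/(1+t)=2\sqrt2-2$.

**Gaussian gradients.** Take $F_R=I$ in (15). As with (4), this determines an increasing family $\tilde\rho_R$. Let $M=M(\tilde\rho_R)$, so that $\nu_R(x)=x/\|x\|_{M^{-1}}$.

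The eigenvalues of $M$ lie in $[\frac14,\frac12]$, so $8M+M^{-1}\preceq6I$. The arithmetic–geometric mean inequality then gives the following case of Kantorovich's inequality:
$$
\langle x,\nu_R(x)\rangle=\frac{\|x\|^2}{\|x\|_{M^{-1}}}\ge\frac{2\sqrt2}3\|x\|_M.
$$
The shortened step of Appendix B is feasible and preserves the direction of every gradient row. Therefore
$$
\frac{\mathbb E\,\mathcal T_{\rm row}(G)}W\ge\frac{2\sqrt2}3\sum_ip_i\,m(\tilde\rho_{R_i})-C\delta.
$$
Equation (23) with $\rho'_R=\tilde\rho_R$ completes the proof of (14).

**Sharpness of (14).** Take uniform $q$, even $V$, and
$$
\Sigma=\frac{I_n}{2n}\oplus\frac{I_V}{2V}.
$$
Let $V\to\infty$ and then $n\to\infty$. The squared norm of each block of $x_i$ tends to $1/2$ in $L^2$. Since $\operatorname{tr}\rho_R^2\le2R$, the common entry of $\rho_R$ on the second block tends to zero. Equation (6) gives
$$
\mathbb E\,\mathcal T(G)/W\ge\sqrt{\tfrac14\cdot\tfrac12+\tfrac12\cdot\tfrac12}-o(1)=\sqrt{3/8}-o(1).
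$$

For fixed $n$, consider the first blocks of one half of the tokens and the negated first blocks of the other half. Their empirical measures converge to the same Gaussian in expected Wasserstein-1 distance. We can therefore match the halves, using only the first blocks, so that the average of $\|x_i^{(1)}+x_j^{(1)}\|$ over matched pairs tends to zero. The second blocks are independent of this matching. For a uniformly chosen matched pair, it follows that $\langle u_i,u_j\rangle\to-1/2$ in probability.

Let $s_i=\alpha_iu_i$ be feasible, with $\alpha_i\ge0$. Since the gradient rows sum to zero, each $i$ has some $j$ with $\langle u_i,u_j\rangle<0$. This gives $\alpha_i\le\|s_i-s_j\|\le1$. For a matched pair,
$$
1\ge\alpha_i^2+\alpha_j^2+\alpha_i\alpha_j-o_{\mathbb P}(1)\ge\tfrac34(\alpha_i+\alpha_j)^2-o_{\mathbb P}(1).
$$
Averaging over the matching and using (3) gives $\mathbb E\,\mathcal T_{\rm row}(G)/W\le1/\sqrt3+o(1)$. The ratio of the two bounds is $2\sqrt2/3$, as claimed.
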